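# Optimal Class-Specific Reductions for Joint Multiple Matrix Estimators with Sparsity and Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Sasan and Vu showed that a large family of joint estimators of $K$ sparse symmetric $d\times d$ matrices can be computed from a block diagonal part of the data. Their blocks are common to all $K$ classes, and they left open how to let the blocks vary. We construct class-specific reductions for all of their penalties. Our reductions never keep more entries than theirs, and can keep fewer by a factor of order $d$. For the Group Lasso, and for the Fused Lasso on any weighted graph, we determine exactly which entries can be discarded. This rule is optimal at every input when the classes may have different losses. With a common loss, it is optimal among all rules that ignore the diagonal. It takes linear time for the Group Lasso and polynomial time for the Fused Lasso on sign-concordant data. On general data it is NP-hard to compute, already for two fused classes, and we give a polynomial-time relaxation.

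## 1 Introduction

Data from several related populations often call for one sparse matrix per population, such as a precision matrix, a covariance matrix or a principal projection. Joint estimators add a group or fusion penalty to the separate losses. Their cost is usually dominated by repeated eigendecompositions, so it is valuable to know in advance that a solution is block diagonal.

For one Graphical Lasso problem, thresholding the input reveals the blocks (Witten et al., 2011; Mazumder & Hastie, 2012). For the Joint Graphical Lasso, the blocks *common* to all classes are known in three settings: the group penalty and two fused classes (Danaher et al., 2014), fusion along a chain (Yang et al., 2015), and fusion along a complete graph (Wang et al., 2026). Tang et al. (2015) allowed different blocks in different classes, for the Graphical Lasso loss with the $\ell_2$ group penalty. They gave a sufficient condition and a different necessary condition, and suggested that the idea might extend to fusion.

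Vu (2018) traced such rules to the invariance of the loss under sign changes of the variables, and introduced computational sufficiency to describe a reduction shared by a family of estimators. Sasan & Vu (Theorem 3.3) carried this to joint estimation. They proved that joint single-linkage thresholding is computationally sufficient for every invariant convex loss, with Group Lasso or Generalized Lasso fusion. Their discussion identifies the common partition as the limitation of this result.

We remove that limitation and determine how far the reduction can go. With a fused penalty, the answer depends on signs. A nonzero entry in one class pulls the same entry in neighboring classes in its own direction. This pull can merge blocks there, which frees further entries. Since an entry cannot pull in both directions at once, different estimators set off different cascades.

### 1.1 Contributions

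1. For every penalty of Sasan & Vu, we give computationally sufficient reductions that refine theirs and let the blocks vary by class. They hold for a larger family, in which each class has its own loss (Theorem 3.4(a)).

2. For Group Lasso and Fused Lasso penalties, we prove a converse: every off-diagonal entry that we keep is nonzero in the unique solution of some estimator (Theorem 3.4(b,c)).

3. We give efficient algorithms (Proposition 4.1) and identify their limits. For two fused classes, the optimal reduction is NP-hard to approximate within a factor $d/15$ (Theorem 5.1). For second-difference penalties the converse fails, and no efficiently checkable certificate can replace it unless NP = coNP (Theorem 5.2).

Section 2 defines the estimators and Section 3 states the main theorem. Sections 4 and 5 treat algorithms and hardness, and Section 6 discusses what remains open. The proofs are in the appendix.

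**Notation.** For a $K$-tuple $X$ of symmetric $d\times d$ matrices, $X^{(k)}$ is the $k$th matrix and $X_{ij}\in\mathbb R^K$ collects the $(i,j)$ entries. Let $E$ be the set of pairs $e=\{i,j\}$ with $i\ne j$. A *position* is an element $(e,k)$ of $E\times[K]$. The cut $\delta(S)$ consists of the pairs with exactly one end in $S$. For $u\in\mathbb R^K$, the vector $u_I$ agrees with $u$ on $I$ and is zero elsewhere. We write $\mathbf e_k$ for a coordinate vector and $\circ$ for the entrywise product.

## 2 Joint Estimation of Multiple Matrices

### 2.1 Fusion Penalties

Each vector $\Theta_{ij}$ is penalized by a seminorm
$$p(u)=\lambda_1\|u\|_1+\lambda_2\rho(u),\qquad \lambda_1,\lambda_2\ge0 .$$
The *Group Lasso* has $\rho(u)=\|u\|_q$ with $1\le q\le\infty$. The *Generalized Lasso* has $\rho(u)=\|Bu\|_1$ for a matrix $B$. Its main instance is the *Fused Lasso*, $\rho(u)=\sum_{k<l}w_{kl}|u_k-u_l|$, with symmetric weights $w_{kl}\ge0$ and $w_{kk}=0$.

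Put $\kappa=\max_kp(\mathbf e_k)$. Every subgradient of $p$ has its coordinates in $[-\kappa,\kappa]$.

Our converse uses a continuous form of bisubmodularity (see Fujishige, 2005, for the discrete notion). Let $u\sqcap v$ be the coordinatewise median of $0$, $u$ and $v$, and let $u\sqcup v=u+v-u\sqcap v$. We call $p$ *bisubmodular* if
$$p(u\sqcap v)+p(u\sqcup v)\le p(u)+p(v)\quad\text{for all }u,v. \tag{2.1}$$
All Group Lasso and Fused Lasso penalties, and their sums, satisfy (2.1); see Lemma A.3.

### 2.2 Families with Invariant Generators

A *generator* is a closed proper convex function $A$ on symmetric matrices such that $A(D\theta D)=A(\theta)$ for every diagonal sign matrix $D$. The Graphical Lasso, Fantope sparse PCA, positive definite sparse covariance estimation and the Ising likelihood all arise from generators. Set
$$f_{ij}(u)=p(u)-\langle X_{ij},u\rangle,\qquad \mathcal L(X,\Theta)=\sum_{k=1}^KA_k(\Theta^{(k)})+\sum_{i,j}f_{ij}(\Theta_{ij}).$$

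**Definition 2.1.** For fixed $p$, the family $\mathcal M^+$ consists of the set-valued estimators $T(X)=\arg\min_\Theta\mathcal L(X,\Theta)$, over all choices of generators $A_1,\dots,A_K$. The subfamily with $A_1=\dots=A_K$ is $\mathcal M$.

Sasan & Vu study $\mathcal M$. The family $\mathcal M^+$ also covers likelihoods weighted by unequal sample sizes, and sparse PCA with a different rank in each class.

A common generator can imitate different ones if the data distinguish the classes. Let $h_i\in\mathbb R^K$ minimize $f_{ii}(u)+\frac12\|u\|_2^2$, and put $h^{(k)}=(h_{1k},\dots,h_{dk})$. We say that $X$ has *separated diagonals* if $h^{(1)},\dots,h^{(K)}$ are distinct. Since $X_{ii}-h_i\in\partial p(h_i)$, it suffices that $\max_i|X^{(k)}_{ii}-X^{(l)}_{ii}|>2\kappa$ for all $k\ne l$.

## 3 Computationally Sufficient Reductions

### 3.1 Computational Sufficiency and Safe Masks

**Definition 3.1** (Vu, 2018). A statistic $R$ is *computationally sufficient* for a family if each member $T$ admits a set-valued map $\psi_T$ such that $\psi_T(R(X))$ is contained in $T(X)$, and is nonempty whenever $T(X)$ is. It is *computationally minimal* if it is also a function of every computationally sufficient statistic.

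A *mask* $W$ is a $K$-tuple of symmetric binary matrices with unit diagonals. We identify it with the set of positions it keeps. Write $|W|$ for its total number of ones and $I_e(W)=\{k:W^{(k)}_e=1\}$. In a *block mask*, each $W^{(k)}$ is the matrix of an equivalence relation, which may depend on $k$.

**Definition 3.2.** A mask $W$ is *safe* for a family at $X$ if every member with $T(X)\ne\emptyset$ has a solution $\Theta\in T(X)$ with $W\circ\Theta=\Theta$.

The mask $W_{\rm joint}$ of Sasan & Vu has the same blocks in every class. They are the components of the graph that joins $i$ and $j$ when $f_{ij}$ takes a negative value.

### 3.2 Signed Linkage Thresholding is Sufficient and Optimal

A *sign pattern* $\sigma$ labels each position $+$, $-$ or "free". It is *full* if no position is free. Let $Q(\sigma_e)\subseteq\mathbb R^K$ be the cone in which $u_k\ge0$ where the label of $(e,k)$ is $+$, and $u_k\le0$ where it is $-$.

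**Definition 3.3.** A set $I\subseteq[K]$ is *$\sigma$-closed at $e$* if
$$f_e(u_I)\le f_e(u)\quad\text{for all }u\in Q(\sigma_e). \tag{3.1}$$
A block mask $W$ is *$\sigma$-closed* if $I_e(W)$ is $\sigma$-closed at every $e$.

The set $[K]$ is always closed. Closed sets are stable under intersection, because $u_{I\cap I'}=(u_I)_{I'}$. So there is a least $\sigma$-closed block mask, which we call $W_\sigma$. Let $W_{\rm free}$ be this mask when every position is free, and let
$$W_{\rm sign}=\bigcup_{\sigma\text{ full}}W_\sigma .$$
Like $W_{\rm joint}$, these masks depend only on $p$ and the off-diagonal entries of $X$.

**Theorem 3.4.** *Let $p$ be a seminorm.*

**(a) Sufficiency.** *At every input,*
$$W_{\rm sign}\subseteq W_{\rm free}\subseteq W_{\rm joint},$$
*and $W_{\rm sign}$ is safe for $\mathcal M^+$. The statistics $(W_{\rm sign},\,W_{\rm sign}\circ X)$ and $R(X)=W_{\rm free}\circ X$ are both computationally sufficient for $\mathcal M^+$. For every $T\in\mathcal M^+$,*
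$$W_{\rm free}\circ T(R(X))=W_{\rm free}\circ T(X)\subseteq T(X). \tag{3.2}$$

**(b) Optimality.** *Let $p$ be bisubmodular. For every $X$ and every full $\sigma$, some $T\in\mathcal M^+$ with finite, strongly convex generators has a unique solution at $X$ that is nonzero, with sign $\sigma$, at every position of $W_\sigma$. Hence a mask is safe for $\mathcal M^+$ at $X$ if and only if it contains $W_{\rm sign}$.*

**(c) Common generator.** *Let $p$ be bisubmodular. If $X$ has separated diagonals, then (b) holds with $\mathcal M$ in place of $\mathcal M^+$. Any rule that ignores the diagonals and always returns a mask safe for $\mathcal M$ must return a superset of $W_{\rm sign}$ at every input.*

**Comparison with joint thresholding.** Equation (3.2) gives the conclusion of Theorem 3.3 of Sasan & Vu, with a finer mask and for a larger family. Their mask is the least closed block mask when every position is free and $I_e(W)$ is restricted to be $\emptyset$ or $[K]$.

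**Screening for discontinuities.** Sasan & Vu also propose shrinking the feasible set by predicting where fused solutions are constant across classes. Our construction bounds what any such linear constraints can achieve for the whole family.

**Corollary 3.5.** *Let $p$ be bisubmodular and let $\sigma$ be full. Suppose a linear subspace meets $T(X)$ for every $T\in\mathcal M^+$ that has a solution. Then its dimension is at least the number of positions in $W_\sigma$ minus $K(d-1)$. With separated diagonals, the same holds for $\mathcal M$.*

Thus, when $W_{\rm sign}$ equals a single $W_\sigma$, all further linear constraints together remove fewer than $2Kd$ dimensions. The next subsection identifies two such cases.

### 3.3 Penalty-Specific Tests

Fix a pair $e$ and write $x=X_e$.

#### 3.3.1 Group Lasso Penalty

The case $q=1$ can be absorbed into $\lambda_1$, so let $q>1$ and $1/q+1/r=1$.

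**Proposition 3.6.** *When all positions are free, $\emptyset$ is closed if and only if $\|(|x|-\lambda_1)_+\|_r\le\lambda_2$. A nonempty $I$ is closed if and only if $|x_k|\le\lambda_1$ for all $k\notin I$. Moreover, $W_{\rm sign}=W_{\rm free}=W_\sigma$ for any full $\sigma$ that agrees with the signs of $X$.*

For $q=2$ this is the partition of Tang et al. (2015). For this penalty, our contribution is its validity and optimality over the whole family.

#### 3.3.2 Fused Lasso Penalty

Write $x(J)=\sum_{k\in J}x_k$ and $w(J,J')=\sum_{k\in J,\,l\in J'}w_{kl}$. For $s=\pm1$, let $P_s$ be the set of classes in which $\sigma_e$ permits the sign $s$. For $J\subseteq P_s\setminus I$, define
$$G_{s,I}(J)=\lambda_1|J|+\lambda_2\big[w(J,J^c)-2w(J,I\cap P_s)\big]-s\,x(J). \tag{3.3}$$
Let $\tau_k=\max\{\lambda_1-\lambda_2\sum_lw_{kl},\,0\}$. Call $e$ *discordant* if $x_k>\tau_k$ and $x_l<-\tau_l$ for some $k$ and $l$.

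**Proposition 3.7.** *The set $I$ is $\sigma$-closed if and only if $G_{+1,I}\ge0$ and $G_{-1,I}\ge0$. If $b$ pairs are discordant, then $W_{\rm sign}$ is the union of $W_\sigma$ over $2^{Kb}$ explicit full patterns. If $b=0$, then $W_{\rm sign}=W_{\rm free}$.*

For $I=\emptyset$ and free signs, (3.3) recovers the tests of Yang et al. (2015) and Wang et al. (2026). The term $-2w(J,I\cap P_s)$ is the pull from the classes in which $e$ already lies inside a block.

#### 3.3.3 Generalized Lasso Penalty

The function $f_e(u)-f_e(u_I)$ is linear on each cone cut out by the hyperplanes $u_k=0$, $(Bu)_a=0$ and $(Bu_I)_a=0$. These cones are pointed, so (3.1) need only be checked on their extreme rays in $Q(\sigma_e)$. The rays depend only on $B$ and $I$. This device is due to Yang et al. (2015) and Sasan & Vu when $I=\emptyset$.

## 4 Algorithmic Consequences

### 4.1 General Recipe

The following procedure computes $W_\sigma$ for any pattern. It extends the merging scheme of Tang et al. (2015).

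1. Start with singleton blocks in every class, and put all pairs in a queue.
2. Remove a pair $e$ and test whether $I=I_e(W)$ is closed. If it is not, find a nonempty *forced set* $J\subseteq I^c$, meaning one contained in every closed superset of $I$.
3. For each $k\in J$, merge the two blocks of class $k$ that meet $e$. Whenever a position enters $W$, add its pair to the queue.
4. Repeat steps 2 and 3 until the queue is empty.

**Proposition 4.1.** *The procedure returns $W_\sigma$ after at most $(K+1)\binom d2$ tests and $O(Kd^2)$ other operations. In particular:*

- *For the Group Lasso, $W_{\rm sign}$ takes $O(Kd^2)$ operations.*
- *For the Fused Lasso, any $W_\sigma$, including $W_{\rm free}$, takes $O(Kd^2)$ minimum cuts on at most $K+2$ vertices. The mask $W_{\rm sign}$ takes $O(2^{Kb}Kd^2)$ such cuts.*
- *For the Generalized Lasso with fixed $B$, any $W_\sigma$ takes $O(d^2)$ operations.*

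### 4.2 Example: Joint Sparse PCA with Two Fused Classes

Let $K=2$, $\rho(u)=|u_1-u_2|$ and $0<\lambda_2\le\lambda_1$. By (3.3), with free signs, $\{1\}$ is closed exactly when $|x_2|\le\lambda_1-\lambda_2$, and symmetrically for $\{2\}$. The empty set is closed whenever $\|x\|_\infty\le\lambda_1$.

Take $\xi>\lambda_1+\lambda_2$. Let $X_{i,i+1}$ be $(\xi,0)$ for odd $i$ and $(0,\xi)$ for even $i$. Let all other off-diagonal entries lie in $[-\lambda_1,\lambda_1]$.

The graph of Sasan & Vu is connected, so $W_{\rm joint}$ keeps all $2d^2$ entries. In $W_{\rm free}$ every block has size at most two, and at most $4d$ entries remain. The eigendecompositions in each Fantope projection therefore cost $O(d)$ operations, compared with order $d^3$ for dense matrices.

## 5 Computational Limits

Unless P = NP, the factor $2^{Kb}$ in Proposition 4.1 cannot be replaced by a polynomial. In this section the inputs are rational, and the hard instances are positive definite with separated diagonals.

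**Theorem 5.1.** *Let $K=2$ and $\rho(u)=|u_1-u_2|$, and fix rationals $0<\lambda_2\le\lambda_1$.*

*(a) Deciding whether a given position lies in $W_{\rm sign}$ is NP-complete.*

*(b) Unless P = NP, no polynomial-time rule returns, on all inputs with $d$ large, a mask $W$ that is safe for $\mathcal M$ and has $|W|\le(d/15)\,|W_{\rm sign}|$.*

*(c) If $R$ is computationally minimal for $\mathcal M$ or for $\mathcal M^+$, then deciding whether $R(X)=R(X')$ is coNP-hard.*

Keeping every entry achieves the ratio $d$, so (b) is tight up to the constant.

The next result shows that bisubmodularity cannot simply be dropped from Theorem 3.4. Call a position *essential* at $X$ if some $T\in\mathcal M$ has solutions and all of them are nonzero there.

**Theorem 5.2.** *Let $K=3$ and $\rho(u)=|u_1-2u_2+u_3|$, and fix rationals with $0<2\lambda_2\le\lambda_1$. At some inputs a mask strictly smaller than $W_{\rm sign}$ is safe for $\mathcal M^+$. Deciding whether a position is essential is coNP-hard, so this problem is not in NP unless NP = coNP.*

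## 6 Discussion

A common partition is not needed for computational sufficiency. For group and fused penalties, the entries that an estimator can use are described exactly by one least fixed point per sign pattern. Conflicting signs are the only obstacle to computing this set in polynomial time.

**Scope of the optimality statement.** Optimality refers to a family of estimators, and a particular estimator may have additional zeros. For the common-generator family $\mathcal M$, at inputs whose diagonals are not separated, $W_{\rm sign}$ is safe and cannot be improved by a rule that ignores the diagonals. We do not determine the least safe mask at those inputs. For general $B$ we prove sufficiency only, and Theorem 5.2 shows that an exact description must take a different form.

## References

Avis, D. and Deza, M. (1991). The cut cone, $L^1$ embeddability, complexity, and multicommodity flows. *Networks* 21.

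Bach, F. (2011). Shaping level sets with submodular functions. *NeurIPS*. arXiv:1012.1501.

Danaher, P., Wang, P. and Witten, D. (2014). The joint graphical lasso for inverse covariance estimation across multiple classes. *J. R. Stat. Soc. B* 76.

Fujishige, S. (2005). *Submodular Functions and Optimization*, 2nd ed. Elsevier.

Gabow, H., Maheshwari, S. and Osterweil, L. (1976). On two problems in the generation of program test paths. *IEEE Trans. Softw. Eng.* 2.

Mazumder, R. and Hastie, T. (2012). Exact covariance thresholding into connected components for large-scale graphical lasso. *JMLR* 13.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Sasan, P. and Vu, V. Q. Computationally sufficient reductions for joint multiple matrix estimators with sparsity and fusion. OpenReview, id KK9RHgSbdp.

Tang, Q., Yang, C., Peng, J. and Xu, J. (2015). Exact hybrid covariance thresholding for joint graphical lasso. *ECML PKDD*. arXiv:1503.02128.

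Topkis, D. (1978). Minimizing a submodular function on a lattice. *Oper. Res.* 26.

Vu, V. Q. (2018). Group invariance and computational sufficiency. arXiv:1807.05985.

Wang, H., Liu, Y. and Liu, Y.-J. (2026). A semismooth Newton-based proximal augmented Lagrangian method for joint estimation of multiple Gaussian graphical models with clustered structure. arXiv:2606.14041.

Witten, D., Friedman, J. and Simon, N. (2011). New insights and faster computations for the graphical lasso. *J. Comput. Graph. Stat.* 20.

Yang, S., Lu, Z., Shen, X., Wonka, P. and Ye, J. (2015). Fused multiple graphical lasso. *SIAM J. Optim.* 25.

# Appendix

## A Some Tools from Convexity and Invariance

Let $\mathrm{Cut}_d=\operatorname{conv}\{yy^\top:y\in\{\pm1\}^d\}$. It contains the matrix of every equivalence relation, as one sees by giving each block an independent random sign. The first lemma is the averaging argument of Vu (2018).

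**Lemma A.1.** *Let $V\in(\mathrm{Cut}_d)^K$, and suppose $f_e((V\circ\Theta)_e)\le f_e(\Theta_e)$ for all $e\in E$. Then $\mathcal L(X,V\circ\Theta)\le\mathcal L(X,\Theta)$. If $\Theta$ is the solution of least Frobenius norm, then $V\circ\Theta=\Theta$.*

*Proof.* The matrix $V^{(k)}\circ\Theta^{(k)}$ is a convex combination of sign conjugates of $\Theta^{(k)}$. So $A_k$ does not increase, the norm does not increase, and the diagonal is unchanged. A nonempty closed convex set has exactly one element of least norm. ∎

The second lemma builds an estimator with a prescribed solution. It adapts the classical construction of a convex function from prescribed subgradients (Rockafellar, 1970, §24).

**Lemma A.2.** *Let $\Theta_e,Y_e\in\mathbb R^K$ satisfy $-Y_e\in\partial f_e(\Theta_e)$ for all $e\in E$. Suppose that for every $k$ and every $S\subseteq[d]$,*
$$\sum_{e\in\delta(S)}Y_e^{(k)}\Theta_e^{(k)}>0\quad\text{unless }\Theta^{(k)}\text{ vanishes on }\delta(S). \tag{A.1}$$
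*Then some $T\in\mathcal M^+$ with finite, strongly convex generators has a unique solution at $X$ whose off-diagonal part is a positive multiple of $\Theta$. If $X$ has separated diagonals, $T$ can be taken in $\mathcal M$.*

*Proof.* For $\alpha\in(0,1]$, put $Z_e=\alpha\Theta_e$ and $Z_{ii}=Y_{ii}=h_i$. Positive homogeneity of $f_e$ and the definition of $h_i$ give $-Y_{ij}\in\partial f_{ij}(Z_{ij})$ for all $i,j$. For $\mu>0$ define
$$\phi_{l,D}(\theta)=\tfrac12\|h^{(l)}\|_2^2+\langle Y^{(l)},D\theta D-Z^{(l)}\rangle+\mu\|D\theta D-Z^{(l)}\|_F^2 .$$
Then $A_l=\max_D\phi_{l,D}$ is a finite, strongly convex generator. With $S=\{i:D_{ii}=-1\}$,
$$\phi_{k,D}(Z^{(k)})-\phi_{k,\mathrm{Id}}(Z^{(k)})=-4\alpha\sum_{e\in\delta(S)}Y^{(k)}_e\Theta^{(k)}_e+8\mu\alpha^2\sum_{e\in\delta(S)}(\Theta^{(k)}_e)^2 .$$
By (A.1), this is nonpositive for all $k$, $D$ and $\alpha\le1$ once $\mu$ is small. So $\phi_{k,\mathrm{Id}}$ attains the maximum at $Z^{(k)}$, and its gradient $Y^{(k)}$ lies in $\partial A_k(Z^{(k)})$. Hence $Z$ minimizes $\mathcal L$, uniquely by strong convexity.

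For $l\ne k$, conjugation does not change diagonals, so
$$\phi_{l,D}(Z^{(k)})-\phi_{k,\mathrm{Id}}(Z^{(k)})=-\tfrac12\|h^{(k)}-h^{(l)}\|_2^2+O(\alpha+\mu).$$
With separated diagonals this is negative for small $\alpha$ and $\mu$. The single generator $A=\max_lA_l$ then has $Y^{(k)}\in\partial A(Z^{(k)})$ for every $k$. ∎

**Lemma A.3.** *Inequality (2.1) holds for $\|u\|_q$, for $|u_k-u_l|$, for linear functions, and for nonnegative combinations of these.*

*Proof.* Linear functions give equality, and (2.1) is preserved by nonnegative combinations.

Let $a$ and $b$ be the coordinatewise minimum and maximum of $|u|$ and $|v|$. Then $|u\sqcap v|\le a$ and $|u\sqcup v|\le b$. For $q<\infty$, the numbers $\|u\|_q^q$ and $\|v\|_q^q$ lie between $\|a\|_q^q$ and $\|b\|_q^q$, and the two pairs have the same sum. Concavity of $t^{1/q}$ gives $\|a\|_q+\|b\|_q\le\|u\|_q+\|v\|_q$. The case $q=\infty$ follows by taking limits.

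The median of $0,s,t$ is nondecreasing and 1-Lipschitz in each of $s$ and $t$. Therefore
$$(u\sqcap v)_k-(u\sqcap v)_l=\alpha(u_k-u_l)+\beta(v_k-v_l)$$
for some $\alpha,\beta\in[0,1]$. The same identity holds for $u\sqcup v$ with coefficients $1-\alpha$ and $1-\beta$. Apply the triangle inequality to both and add. ∎

## B Proofs of Theorem 3.4 and Corollary 3.5

Part 1 proves sufficiency. Part 2 reaches a closed mask by a sequence of merges. Part 3 turns that sequence into a solution, with one scale per merge.

### B.1 Part 1: Sufficiency

For $W_{\rm joint}$, each $I_e$ is either $[K]$, or is $\emptyset$ with $f_e\ge0$. So $W_{\rm joint}$ is closed under free signs, and it contains $W_{\rm free}$. In turn, $W_{\rm free}$ is $\sigma$-closed for every $\sigma$, so it contains $W_{\rm sign}$.

Given any $\Theta$, choose a full $\sigma$ with $\Theta_e\in Q(\sigma_e)$ for all $e$. By (3.1) and Lemma A.1,
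$$\mathcal L(X,W_\sigma\circ\Theta)\le\mathcal L(X,\Theta).$$
So restricting to tuples supported on $W_{\rm sign}$ changes neither the infimum nor whether it is attained. This proves safety. The restricted problem involves only $W_{\rm sign}$ and $W_{\rm sign}\circ X$, and its set of minimizers serves as $\psi_T$.

Now let $W=W_{\rm free}(X)$, $X'=W\circ X$ and $I=I_e(W)$. Let $f'_e$ be the function $f_e$ for the input $X'$. Adding (3.1) at $u$ and at $-u$ gives $p(u_I)\le p(u)$. Hence
$$f_e(u_I)=f'_e(u_I)\le f'_e(u),$$
and $W$ is closed for $X'$ too. Multiplication by $W$ therefore increases neither objective, and the two objectives agree on tuples supported on $W$. Both $W\circ T(X)$ and $W\circ T(X')$ equal the set of minimizers among such tuples, which proves (3.2).

It remains to recover $W$ from $X'$. We have just seen that $W'=W_{\rm free}(X')\subseteq W$. With $I'=I_e(W')\subseteq I$,
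$$f_e(u_{I'})=f'_e(u_{I'})\le f'_e(u_I)=f_e(u_I)\le f_e(u).$$
So $W'$ is closed for $X$, and $W'=W$. This proves (a).

### B.2 Part 2: A sequence of merges

Let $p$ be bisubmodular and fix a full $\sigma$. For each of the finitely many $(e,I)$ with $I$ not $\sigma$-closed at $e$, choose $v^0\in Q(\sigma_e)$ with $f_e(v^0)<f_e(v^0_I)$. Fix $\gamma>0$ so small that all these strict inequalities persist for
$$g_e=f_e+\gamma\|\cdot\|_1 .$$
By Lemma A.3, $g_e$ satisfies (2.1).

Write $u\sqsubseteq v$ if each $u_k$ lies between $0$ and $v_k$. Among the minimizers of $g_e$ on the compact set $\{u\sqsubseteq v^0:u_I=v_I^0\}$, let $v=v(e,I)$ have least $\ell_1$ norm. Then $v\in Q(\sigma_e)$, $v\ne v_I$, and
$$u\sqsubseteq v,\quad u_I=v_I,\quad g_e(u)\le g_e(v)\quad\Longrightarrow\quad u=v. \tag{B.1}$$
By homogeneity, (B.1) also holds for every positive multiple of $v$.

Let $W_0$ have singleton blocks. If $W_{t-1}$ is not $\sigma$-closed, choose $e_t$ at which $I_t=I_{e_t}(W_{t-1})$ is not closed. Put $v_t=v(e_t,I_t)$ and $J_t=\operatorname{supp}(v_t)\setminus I_t$, which is nonempty. Obtain $W_t$ by merging, in each class $k\in J_t$, the two blocks that meet $e_t$.

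The process stops at a closed block mask $W_m$, so $W_m\supseteq W_\sigma$. If $m=0$ there are no positions to realize and the generator $\frac12\|\theta\|_F^2$ will do. Assume $m\ge1$.

Call $(e_t,k)$ with $k\in J_t$ a *link of time $t$*. Call every other position of $W_t\setminus W_{t-1}$ *passive of time $t$*. There are at most $K(d-1)$ links. The blocks of $W_t^{(k)}$ are the components of the graph of class-$k$ links of time at most $t$.

### B.3 Part 3: A solution with one scale per merge

Let $\beta$ and $\beta'$ be the smallest and largest nonzero values of $|v_{t,k}|$. Let $\Lambda=\kappa+\max_{e,k}|X_e^{(k)}|$, and fix
$$0<\varepsilon<\min\{1,\ \beta,\ 1/\beta',\ \gamma\beta/(d^2\Lambda)\}.$$
For each $e$, let $\Theta_e$ minimize $g_e$ over the following box:

- At a link $(e,k)$ of time $t$, require $|u_k|\le\varepsilon^{2t}|v_{t,k}|$.
- At a passive position of time $t$, fix $u_k$ to any value with sign $\sigma$ and magnitude in $[\varepsilon^{2t+1},2\varepsilon^{2t+1}]$.
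- At a position outside $W_m$, require $|u_k|\le1$.

The optimality condition gives $Y_e$ with $-Y_e\in\partial f_e(\Theta_e)$, where $Y_e$ is the sum of a subgradient of $\gamma\|\cdot\|_1$ and a normal vector of the box. At a nonpassive position the interval contains $0$, so
$$Y_e^{(k)}\Theta_e^{(k)}\ge\gamma|\Theta_e^{(k)}|. \tag{B.2}$$
At every position, $|Y_e^{(k)}|\le\Lambda$.

**The links attain their bounds.** We prove by induction on $t$ that
$$\Theta^{(k)}_{e_t}=\varepsilon^{2t}v_{t,k}\quad\text{for all }k\in J_t. \tag{B.3}$$
The argument is a signed version of the lattice exchange of Topkis (1978). Write $\theta=\Theta_{e_t}$, $v=\varepsilon^{2t}v_t$ and $g=g_{e_t}$.

If $k\in I_t$, the position $(e_t,k)$ has time less than $t$. By the induction hypothesis or the choice of passive values, $\theta_k$ has sign $\sigma$ and $|\theta_k|\ge\varepsilon^{2t-1}\ge|v_k|$. So on $I_t$ we have $\theta\sqcap v=v$ and $\theta\sqcup v=\theta$. Outside $I_t\cup J_t$ we have $v=0$, so again $\theta\sqcup v=\theta$. On $J_t$ we have $|\theta\sqcup v|\le\max(|\theta|,|v|)=|v|$.

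Thus $\theta\sqcup v$ lies in the box, and $g(\theta\sqcup v)\ge g(\theta)$. By (2.1), $g(\theta\sqcap v)\le g(v)$. Since $\theta\sqcap v\sqsubseteq v$, property (B.1) gives $\theta\sqcap v=v$. Together with $|\theta_k|\le|v_k|$ on $J_t$, this is (B.3).

**The cut condition.** Fix $k$ and $S$. If no class-$k$ link lies in $\delta(S)$, then no passive position of class $k$ does either, and (A.1) follows from (B.2).

Otherwise let $t$ be the earliest time of such a link. No block of $W^{(k)}_{t-1}$ is split by $S$, so every passive position of class $k$ in the cut has time at least $t$. By (B.2) and (B.3),
$$\sum_{e\in\delta(S)}Y_e^{(k)}\Theta_e^{(k)}\ge\gamma\beta\varepsilon^{2t}-d^2\Lambda\varepsilon^{2t+1}>0 .$$

**Conclusion.** Lemma A.2 now gives an estimator whose unique solution is nonzero, with sign $\sigma$, throughout $W_m\supseteq W_\sigma$. Every safe mask must therefore contain every such $W_\sigma$. With Part 1, this proves (b) and the first claim of (c).

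For the second claim, add $kC\cdot\mathrm{Id}$ to $X^{(k)}$ with $C$ large. This separates the diagonals and changes neither $W_{\rm sign}$ nor the output of the rule. ∎

### B.4 Proof of Corollary 3.5

The passive values in Part 3 can be chosen independently in intervals of positive length. For each choice, the subspace contains a tuple whose off-diagonal part is a positive multiple of $\Theta$. Its projection onto the passive coordinates therefore contains an open box, and so is onto. All but at most $K(d-1)$ positions of $W_m\supseteq W_\sigma$ are passive. ∎

## C Proofs for the Tests and the Algorithm

**Proof of Proposition 3.6.** The empty set is closed when $\langle x,u\rangle\le p(u)$ for all $u$. This says that $x$ is the sum of a vector with $\ell_\infty$ norm at most $\lambda_1$ and one with $\ell_r$ norm at most $\lambda_2$, which is the stated test.

If $|x_k|\le\lambda_1$ outside $I$, then (3.1) follows from $\|u_I\|_q\le\|u\|_q$. Conversely, suppose $l\in I$, $k\notin I$ and $|x_k|>\lambda_1$. For $u=\mathbf e_l+t\operatorname{sgn}(x_k)\mathbf e_k$ and small $t>0$,
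$$f_e(u)-f_e(u_I)=t(\lambda_1-|x_k|)+o(t)<0 .$$

Finally, $p$ depends only on $|u|$, so giving $u$ the signs of $x$ cannot increase $f_e(u)-f_e(u_I)$. Hence a full pattern that agrees with $X$ has the same closed sets as the free pattern. ∎

**Proof of Proposition 3.7.** Put $F_s(S)=f_e(s\mathbf 1_S)=\lambda_1|S|+\lambda_2w(S,S^c)-s\,x(S)$. The standard level-set formula (see Bach, 2011), which can be checked term by term, reads
$$f_e(u)=\int_0^\infty\big[F_{+1}(\{k:u_k>t\})+F_{-1}(\{k:u_k<-t\})\big]\,dt .$$
Replacing $u$ by $u_I$ intersects each level set with $I$. So $I$ is $\sigma$-closed if and only if
$$F_s(S\cap I)\le F_s(S)\quad\text{for }s=\pm1\text{ and all }S\subseteq P_s. \tag{C.1}$$
With $J=S\setminus I$,
$$F_s(S)-F_s(S\cap I)=\lambda_1|J|+\lambda_2\big[w(J,J^c)-2w(J,S\cap I)\big]-s\,x(J).$$
For fixed $J$ this is smallest when $S\cap I=I\cap P_s$, where it equals $G_{s,I}(J)$. This proves the test.

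Suppose $e$ is not discordant. By symmetry, assume $x_l\ge-\tau_l$ for all $l$. We claim that a set $I$ closed under the all-plus labels is closed under free labels.

Define $G_{\pm1,I}$ using free labels. Then $G_{+1,I}\ge0$ by hypothesis. If the claim fails, take an inclusion-minimal $J$ with $G_{-1,I}(J)<0$. For each $l\in J$,
$$0>G_{-1,I}(J)-G_{-1,I}(J\setminus\{l\})\ge\lambda_1-\lambda_2\textstyle\sum_kw_{lk}+x_l .$$
This is impossible if $\tau_l>0$. So $\tau_l=0$ and $x_l\ge0$ for all $l\in J$. But then $G_{+1,I}(J)\le G_{-1,I}(J)<0$, a contradiction.

Consequently, replacing $\sigma_e$ by this constant sign can only enlarge $W_\sigma$. Only the signs on the $b$ discordant pairs need to be enumerated. If $b=0$, the one remaining pattern has the same closed sets as the free pattern. ∎

**Proof of Proposition 4.1.** By the definition of a forced set, $W\subseteq W_\sigma$ throughout. Every pair is tested after its last change, so the final mask is closed and equals $W_\sigma$. A pair is queued at most $K+1$ times. The cost of a merge is proportional to the number of positions it adds. It remains to find forced sets.

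For the Group Lasso with free signs, $\{k\notin I:|x_k|>\lambda_1\}$ is forced, by Proposition 3.6. Once a pair has been processed with $I\ne\emptyset$, it stays closed. So each pair needs at most two tests, each of cost $O(K)$.

For the Fused Lasso, $G_{s,I}$ is a cut function plus a modular function, so one minimum cut finds its inclusion-minimal minimizer $J$. Suppose $G_{s,I}(J)<0$, and let $I'\supseteq I$ be closed. Applying (C.1) for $I'$ to $S=(I\cap P_s)\cup J$ gives $G_{s,I}(J\cap I')\le G_{s,I}(J)$. Minimality gives $J\subseteq I'$, so $J$ is forced.

For fixed $B$, test every superset of $I$ as in Section 3.3.3 and intersect the closed ones. This takes constant time. ∎

## D Proofs of the Hardness Results

In both constructions, $p$ does not increase when a coordinate is moved toward zero. Fix a rational $\xi\ge\kappa+1$. A *$k$-wire* is a pair with data $\xi\mathbf e_k$. Pairs not otherwise specified are *null*, with data $0$. We set $X^{(k)}_{ii}=kC$, where $C$ is large enough for separated diagonals and strict diagonal dominance.

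### D.1 Proof of Theorem 5.1

Membership in NP follows by guessing $\sigma$ and applying Proposition 4.1. For hardness we adapt the reduction from satisfiability to paths avoiding forbidden pairs (Gabow et al., 1976).

**Part 1: Four kinds of pairs.** The set $\{1,2\}$ is always closed. Let $\sigma_1$ denote the class-1 sign of a pair.

| Pair | Data | Closed | Not closed |
|---|---|---|---|
| null | $(0,0)$ | every set | |
| $k$-wire | $\xi\mathbf e_k$ | every set containing $k$ | all other sets, under $(+,+)$ |
| relay | $(\lambda_1,\lambda_1)$ | $\emptyset$ | $\{1\}$ and $\{2\}$, under $(+,+)$ |
| switch, $\sigma_1=+$ | $(\xi,-\lambda_1)$ | every set containing $1$ | all other sets |
| switch, $\sigma_1=-$ | $(\xi,-\lambda_1)$ | $\emptyset$ and $\{2\}$ | $\{1\}$, under $(-,-)$ |

The "closed" column follows from three facts:

- Zeroing $u_k$ does not increase $f_e$ when $x_ku_k\le0$.
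- We have $f_e(u)\ge0$ when $|x_k|\le\lambda_1$ on the support of $u$.
- For a switch with $u_1\ge0\ge u_2$, we have $f_e(u)-f_e(u_1,0)=\lambda_2|u_2|$.

For the last column, $f_e(\mathbf e_k)<0$ on a $k$-wire and $f_e(\mathbf e_1)<0$ on a switch. On a relay, $f_e(1,1)=0<f_e(\mathbf e_k)$. On a switch, $f_e(-1,-1)=f_e(-1,0)-\lambda_2$.

**Part 2: The instance.** Take a formula in conjunctive normal form with $m\ge1$ nonempty clauses, and create junction vertices $y_0,\dots,y_m$. For each occurrence of a literal in clause $j$, create a path from $y_{j-1}$ to $y_j$ with its own interior vertices. The path begins with two 2-wires. It then has one switch followed by a 2-wire for each occurrence of the complementary literal.

Thus the switches are vertex-disjoint and avoid the junctions. Each two complementary occurrences determine two *partner* switches $ab$ and $a'b'$. Join these by the 1-wires $aa'$ and $bb'$. Let $n$ be the number of vertices so far.

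Put $z_0=y_0$ and $z_1=y_m$, and add $N=n^2$ new vertices $z_2,\dots,z_{N+1}$. Then $d=n+N\le2N$. For $j\ge1$, the pair $z_jz_{j+1}$ is a 1-wire if $j$ is odd and a 2-wire if $j$ is even. The pair $z_0z_1$ and all pairs $z_jz_{j+2}$ are relays. Call this input $X$, and let $X'$ be the same input with $z_0z_1$ made null.

**Part 3: Satisfiable formulas.** Choose one true occurrence in each clause. Label the switches on the chosen paths $(-,-)$, and all other pairs $(+,+)$.

The partner of a chosen switch lies on the path of a false occurrence, so it belongs to $W_\sigma$ in class 1. Through the two 1-wires, the chosen switch also belongs to $W_\sigma$ in class 1. By the table it then belongs in class 2. Hence $z_0$ and $z_1$ share a block in class 2, and by the relay they do so in class 1 as well.

If $z_j$ and $z_{j+1}$ share a block in both classes, the next wire joins $z_j$ to $z_{j+2}$ in one class, and the relay joins them in the other. By induction all the $z_j$ share a block in both classes. So
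$$(z_0z_1,1)\in W_{\rm sign}(X),\qquad |W_{\rm sign}(X)|\ge2N^2\ge d^2/2. \tag{D.1}$$

**Part 4: An upper bound.** Fix any full $\sigma$. Call a switch *open* if it has $\sigma_1=-$ and its partner has $\sigma_1=+$. Define a block mask $U_\sigma$ as follows. Its class-1 blocks are the components formed by the 1-wires and the switches with $\sigma_1=+$. Its class-2 blocks are the components formed by the 2-wires and the open switches.

A switch with $\sigma_1=-$ lies in a class-1 block only if it is open, and then it lies in a class-2 block too. Every relay $z_jz_{j+2}$ has $I_e(U_\sigma)=\emptyset$. By the table, $U_\sigma$ is closed for $X'$. Since $z_0$ is isolated in class 1, for every formula
$$(z_0z_1,1)\notin W_{\rm sign}(X'). \tag{D.2}$$

If $z_0$ and $z_1$ share a class-2 block of $U_\sigma$, then every clause has a path whose switches are all open. Partners are never both open, so the literals of these paths are consistent and the formula is satisfiable.

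For an unsatisfiable formula, therefore, $I_{z_0z_1}(U_\sigma)=\emptyset$. A block mask contained in $U_\sigma$ is then closed for $X$ if and only if it is closed for $X'$. So $W_\sigma(X)=W_\sigma(X')\subseteq U_\sigma$ for every full $\sigma$.

The class-1 blocks of all the $U_\sigma$ refine one partition with parts of size at most four. In class 2, their union has at most $n^2+2N\le3d$ ones. Thus, for an unsatisfiable formula,
$$W_{\rm sign}(X)=W_{\rm sign}(X'),\qquad I_{z_0z_1}(W_{\rm sign}(X))=\emptyset,\qquad |W_{\rm sign}(X)|\le7d. \tag{D.3}$$

**Part 5: Conclusion.** Claim (a) follows from (D.1) and (D.3).

For (b), we may make $d$ large by repeating clauses. By Theorem 3.4(c), the rule returns at least $d^2/2$ ones for a satisfiable formula. For an unsatisfiable one it returns at most $7d^2/15<d^2/2$. So it decides satisfiability.

For (c), suppose first that the formula is unsatisfiable. By (D.3), the first sufficient statistic of Theorem 3.4(a) agrees on $X$ and $X'$, and hence so does $R$. If the formula is satisfiable, then (D.1), (D.2) and Theorem 3.4 give a single-valued $T\in\mathcal M$ with $T(X)\ne T(X')$. Sufficiency of $R$ then forces $R(X)\ne R(X')$. ∎

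### D.2 Proof of Theorem 5.2

The *cut cone* in $\mathbb R^{\binom n2}$ is generated by the indicator vectors of the cuts of $[n]$. Avis & Deza (1991) proved that deciding membership of a rational vector in this cone is NP-complete. We reduce from its complement. We may assume that the vector $c$ is integral, nonnegative and nonzero.

**Part 1: The instance.** List the pairs of $[n]$ as $\{a_g,b_g\}$ for $g=1,\dots,m$. Put $H=m!\,\|c\|_\infty^m$, and let $N$ be the least integer exceeding $2m\kappa(H+1)$. It has polynomial bit length.

Create vertices $i_g,j_g$ for each $g$, and hubs $o_1,\dots,o_n$, $z_0,\dots,z_m$, $y$ and $y'$. For each $g$, add

- the 1-wires $i_go_{a_g}$ and $j_go_{b_g}$,
- the 2-wires $i_gz_{g-1}$ and $j_gz_g$,
- the 3-wires $i_gy$ and $j_gy'$,
- the pair $e_g=i_gj_g$, with data $(-N,\lambda_1,-Nc_g)$.

A *$k$-cell* is a component of the graph of $k$-wires. The *target* is the position $(z_0z_m,2)$. We show that it is essential if and only if $c$ lies outside the cut cone.

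**Part 2: Inside the cone.** Suppose $c=\sum_S\mu_S\mathbf 1_{\delta(S)}$ with $\mu_S\ge0$. Let $\Theta$ be the least-norm solution of any $T\in\mathcal M^+$, and suppose it is nonzero at the target. We use multipliers $V\in(\mathrm{Cut}_d)^3$ with entries in $[0,1]$ and with $V^{(k)}=1$ on the $k$-wires. These do not increase $f_e$ on wires or null pairs.

Fix $g$, write $u=\Theta_{e_g}$, and put $s_g=u_1+u_3$. If $s_g\le0$, then
$$f_{e_g}(u)-f_{e_g}(u_1,0,u_3)=\lambda_1(|u_2|-u_2)+\lambda_2\big(|s_g-2u_2|-|s_g|\big)\ge0 .$$
Let $V^{(2)}$ be the matrix of the partition that separates the 2-cells of $z_0,\dots,z_{g-1}$ from everything else. Let $V^{(1)}$ and $V^{(3)}$ be all ones. Among $e_1,\dots,e_m$ this affects only $e_g$, and it zeroes the target, contradicting Lemma A.1. So $s_g>0$ for every $g$.

Now take $\eta>0$ small and define a second multiplier. For each $S$, give weight $\eta\mu_S$ to the two-block partition that separates the 1-cells of the hubs $o_a$, $a\in S$, from everything else. Give the remaining weight to the one-block partition, and let $V^{(1)}$ be the weighted average of their matrices. Define $V^{(3)}$ in the same way, with weight $\eta$ on the partition that splits off the 3-cell of $y$. Let $V^{(2)}$ be all ones.

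Then $V_{e_g}=(1-\eta c_g,\,1,\,1-\eta)$. The penalty at $e_g$ does not increase, and the linear part of $f_{e_g}$ changes by $-\eta Nc_gs_g$. No generator increases. Since $c\ne0$, the objective strictly decreases, a contradiction. So every least-norm solution vanishes at the target.

**Part 3: Outside the cone.** By separation, some $t$ has nonnegative sum on every cut and $\langle c,t\rangle<0$. Adding a small positive constant to its entries and rescaling shows that the system
$$\sum_{g\in\delta(S)}t_g\ge1\quad(\emptyset\ne S\subsetneq[n]),\qquad \langle c,t\rangle\le-1$$
is feasible. Cramer's rule, applied to a minimal face, gives a solution with $\|t\|_\infty\le H$.

Put $\eta=1/(2\|c\|_1)$ and $\Theta_{e_g}=(-t_g,\ \eta/4,\ t_g+\eta)$. Set $\Theta_e=M\mathbf e_k$ on each $k$-wire, put $\varepsilon>0$ at the target, and put zero elsewhere. Choose any $Y_e\in-\partial f_e(\Theta_e)$, so that $\|Y_e-X_e\|_\infty\le\kappa$.

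We check (A.1). A $k$-wire contributes at least $M$ in class $k$, so for large $M$ every cut containing one has positive sum in that class. The remaining cuts split no $k$-cell.

- *Class 1.* The pairs $e_g$ in the cut correspond to a cut of $[n]$. Either there are none, or their sum is at least $N-m\kappa H>0$.
- *Class 3.* The cut contains none or all of the $e_g$. In the second case their sum is at least $N/2-m\kappa(H+1)>0$.
- *Class 2.* At $e_g$ we have $u_2>0$ and $u_1-2u_2+u_3>0$, so $Y^{(2)}_{e_g}=2\lambda_2$ and the contribution is positive. A cut that contains the target also contains some $e_g$, so its sum is positive for small $\varepsilon$.

Lemma A.2 now shows that the target is essential. This completes the reduction.

**Part 4: A safe mask smaller than $W_{\rm sign}$.** Take $n=3$ and $c=(1,1,1)$, which is half the sum of the three nonempty cuts. Label $e_1$ with $(+,+,-)$, label $e_2$ and $e_3$ with $(-,+,+)$, and label every other position $+$.

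Each $k$-wire lies in $W_\sigma$ in class $k$. Because $f_{e_g}(-\mathbf e_1)<0$ and $f_{e_g}(-\mathbf e_3)<0$, the mask also contains $(e_1,3)$, $(e_2,1)$ and $(e_3,1)$. Transitivity then gives $I_{e_g}(W_\sigma)\supseteq\{1,3\}$ for every $g$.

The set $\{1,3\}$ is not closed at any $e_g$: use $u=(2,1,0)$ at $e_1$, and $u=(0,1,2)$ at $e_2$ and $e_3$. So every $e_g$ lies in $W_\sigma$ in class 2, and so does the target.

By Lemma A.1 every least-norm solution is supported on $W_{\rm sign}$, and by Part 2 it vanishes at the target. Deleting the target from $W_{\rm sign}$ therefore leaves a mask that is safe for $\mathcal M^+$. ∎
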